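\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\se}{\sigma_{\varepsilon}}
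\newcommand{\GP}{\mathrm{GP}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}

\title{The Optimal Generalization Error of Nonlinear Learning Models with Arbitrary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the smallest generalization error that an estimator can achieve on noisy data produced by a feed-forward network with Gaussian weights. The depth is any fixed number, the activations are Lipschitz, the widths are large but otherwise unrestricted, and the law of the inputs is arbitrary apart from one moment bound. The answer is the error of Gaussian process regression with an explicit random kernel, built layer by layer: with $M$ samples, a layer of width $N_l$ samples the eigenmodes above $N_l/M$ and averages out those below. Lowering this threshold by a large factor gives a lower bound for every $M$. The formula is two-sided, to any prescribed accuracy, for all $M$ outside a bounded number of dyadic intervals. We deduce that the infinite-width kernel gives the optimal error for every input law as long as $M\le N^{1+o(1)}$, where $N$ is the smallest hidden width, and we show that the exponent $1$ cannot be increased. The proofs combine Gaussian interpolation with information inequalities.
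\end{abstract}

\section{Introduction}

Neural networks are trained on images, sound and text, whose distributions have little in common with a standard Gaussian vector. The geometry of such data is widely believed to be one reason why networks can do better than kernel methods. Exact results on the limits of learning a network, on the other hand, have mostly been obtained for Gaussian inputs.

Seroussi and Zeitouni \cite{SZ} considered a two-layer network with Gaussian weights and isotropic Gaussian inputs, where the sample size $M$, the width and the input dimension $d$ are proportional. Using the Bayesian Cram\'er--Rao inequality, they proved two lower bounds on the generalization error of an arbitrary estimator, and showed that their result is tight for linear activation. In this paper we prove matching upper and lower bounds, and we remove the restrictions on the input law, on the depth and on the relative sizes of the layers.

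Our findings are the following. The optimal error is that of Gaussian process regression, with a kernel that lies between the infinite-width kernel and the kernel of the last hidden layer of the true network. Its position between the two is fixed by comparing, in each layer, the eigenvalues of the incoming kernel with the ratio of the width to the sample size. The formula is accurate unless some layer has a sizeable part of its spectrum at that ratio, and we prove that this happens only in a bounded number of dyadic ranges of $M$, whatever the input law. In the proportional regime of \cite{SZ} there are no exceptions. Finally, we evaluate the formula for inputs with a Zipf spectrum. There every nonlinear network can be learned strictly better than by kernel methods as soon as the sample size is a power, larger than one, of the width.

\subsection{Related literature}

For Gaussian inputs in the proportional regime, Cui, Krzakala and Zdeborov\'a \cite{CKZ} predicted the optimal error at any depth by the replica method: it equals that of a linear model with additional noise. After a first result for two layers \cite{CTB}, Camilli, Tieplova, Bergamin and Barbier \cite{CTBB} proved this prediction. Theirs is the closest rigorous result to ours. It assumes standard Gaussian inputs, smooth odd activations, and $M=o(d_m^{3/2})$, where $d_m$ is the smallest of the input dimension and the widths. It allows output channels more general than additive Gaussian noise, which we do not treat.

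When $M$ is proportional to the number of weights, the case of two layers with quadratic activation is solved in \cite{MTMKZ,XMZK}, and non-rigorous formulas for other activations are given in \cite{BCNPS,NB}. These works are complementary to ours, since that regime is one of our exceptional ranges.

Wide random networks converge to Gaussian processes \cite{Neal,Lee}. Quantitative versions \cite{EMS,FHMNP,CP} measure the distance to that single limit, whereas here $M$ is allowed to be so large that the limit gives the wrong error. Finite-width modifications of the kernel have been derived by methods of statistical physics, see e.g.\ \cite{LS,SNR}. Those kernels depend on the training labels and ours does not. The role of high-variance input directions in separating networks from kernel methods was identified, for a spiked model, in \cite{GMMM}.

Several of our tools are borrowed. We control a transport distance by a Stein kernel, as in \cite{Cha,LNP}, and pass from transport distance to entropy as in \cite{PW}. We recover the generalization error from the mutual information by adding weakly observed test points, as in \cite{BKMMZ}. Paying in information for a noisy copy of the important directions is an idea found in \cite{Eldan,EM} and in the rate-distortion bounds of \cite{JZV}. The new ingredients are the kernel recursion \eqref{eq:rec}, Lemma \ref{lem:layer}, which averages one layer at a cost that does not depend on the later widths, and the count of exceptional ranges.

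\subsection{Organization}

Section \ref{sec:model} describes the model and constructs the kernel. Section \ref{sec:main} states the results, and Section \ref{sec:perf} compares the optimal error with that of kernel methods. All of these are proved in Section \ref{sec:proofs}. Appendix \ref{sec:app} lists the standard facts that we use.

\subsection{Notation}

We write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, $\|\cdot\|_{L^r}$ for the $L^r$ norm of a random variable, $\cW$ for the quadratic Wasserstein distance, $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The centered Gaussian process with covariance $K$ is $\GP(K)$. For a list of inputs $X=(\bx_1,\ldots,\bx_n)$, $K_X$ is the matrix with entries $K(\bx_\mu,\bx_\nu)$. The derivative in the direction $\bv$ is $\partial_{\bv}$. A dyadic interval is one of the form $[2^k,2^{k+1})$, $k\in\mathbb Z$. The Marchenko--Pastur law with ratio $\gamma$ and mean one is $\rho_\gamma$.

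The letter $C$ denotes constants that depend only on the depth $L$, the noise level $\se$ and the constant $\Lambda$ below. They never depend on $d$, $M$, the widths or the input law.

\section{Model and problem statement}\label{sec:model}

\subsection{The learning model}

The training set $Z$ consists of $M\geq1$ pairs $(\bx^{(i)},y^{(i)})$ with
\[
y^{(i)}=f_{\btheta}(\bx^{(i)})+\varepsilon^{(i)},\qquad \bx^{(i)}\sim p,\qquad \varepsilon^{(i)}\sim\mathcal N(0,\se^2),\quad \se>0 .
\]
The inputs, the noise variables and the random parameter $\btheta$ are independent. For a new input $\tilde{\bx}\sim p$, the optimal generalization error is
\[
\cE(M)=\inf_{\hat y}\E\big(f_{\btheta}(\tilde{\bx})-\hat y(\tilde{\bx},Z)\big)^2 ,
\]
where the infimum runs over all measurable estimators. Our only condition on the data is the following.

\begin{assumption}\label{as:data}
The law $p$ on $\R^d$ satisfies $\E(\|\bx\|^2/d)^2\le\Lambda$.
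\end{assumption}

Thus $p$ may be discrete, multimodal, or supported on a manifold, and $d$ may be small or large.

\subsection{The feed-forward setup}

Fix $L\ge2$ and widths $N_0=d,N_1,\ldots,N_{L-1},N_L=1$. The network is
\[
\bq^1=\frac{W^{(1)}\bx}{\sqrt d},\qquad \bq^{l+1}=\frac{W^{(l+1)}\sigma_l(\bq^l)}{\sqrt{N_l}},\qquad f_{\btheta}(\bx)=\bq^L ,
\]
where $W^{(l)}\in\R^{N_l\times N_{l-1}}$ and $\sigma_l$ acts entrywise. We put $N=\min_{1\le l<L}N_l$.

\begin{assumption}\label{as:net}
The weights are independent $\mathcal N(0,1)$ variables. Each $\sigma_l$ is $\Lambda$-Lipschitz, and $|\sigma_l(0)|\le\Lambda$.
\end{assumption}

This includes ReLU. Other weight variances, as in \cite{SZ}, are obtained by rescaling the $\sigma_l$.

\subsection{The kernel recursion}

A \emph{kernel} is a function $K(\bx,\bx')=\langle\Phi(\bx),\Phi(\bx')\rangle$, where the feature map $\Phi$ takes values in a separable Hilbert space and $\Tr K:=\E_{\bx}\|\Phi(\bx)\|^2<\infty$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are those of $\Sigma=\E_{\bx}\Phi(\bx)\otimes\Phi(\bx)$. The error of Gaussian process regression with prior $\GP(K)$ and $M$ samples is
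\[
G_M(K)=\E_{X,\tilde{\bx}}\Big[K(\tilde{\bx},\tilde{\bx})-\boldsymbol k^T(K_X+\se^2I_M)^{-1}\boldsymbol k\Big],\qquad \boldsymbol k=\big(K(\bx^{(i)},\tilde{\bx})\big)_{i\le M}.
\]

Given $\tau>0$, we \emph{split $K$ at $\tau$} by writing $K=H+U$, where $H$ and $U$ have the feature maps
\[
\Phi^h=\Big(\frac{\Sigma}{\Sigma+\tau}\Big)^{1/2}\Phi,\qquad \Phi^u=\Big(\frac{\tau}{\Sigma+\tau}\Big)^{1/2}\Phi .
\]
The kernel $H$ carries the eigenvalues well above $\tau$, and $U$ carries those well below. The part of the trace that lies near $\tau$ is measured by
\[
\delta(K,\tau)=\sum_j\tau\log\big(1+\lambda_j^2/\tau^2\big).
\]
The $j$th term is at most $\lambda_j$, and it is much smaller unless $\lambda_j$ is of the order of $\tau$.

Fix $T>0$. We define random kernels $K_l=K_l^T$, starting from $K_1(\bx,\bx')=\langle\bx,\bx'\rangle/d$. Given $K_l$, split it at $\tau_l=N_l/T$ as $K_l=H_l+U_l$. Draw $g_1,\ldots,g_{N_l}$ independently from $\GP(H_l)$, and set
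\begin{equation}\label{eq:rec}
K_{l+1}(\bx,\bx')=\frac1{N_l}\sum_{i=1}^{N_l}\E_{u\sim\GP(U_l)}\Big[\sigma_l\big(g_i(\bx)+u(\bx)\big)\,\sigma_l\big(g_i(\bx')+u(\bx')\big)\Big].
\end{equation}
This is a single forward pass, which involves no labels and no posterior distribution. Finally, put
\[
B(M,T)=\E\,G_M(K_L^T),\qquad \Delta(T)=\sum_{l=1}^{L-1}\E\,\delta\big(K_l^T,N_l/T\big).
\]
The two extreme cases are familiar. For $T=0$ we take $H_l=0$, and $K_L^0$ is the deterministic infinite-width kernel of \cite{Neal,Lee}. For $T=\infty$ we take $U_l=0$, and $K_L^\infty$ is the kernel of the last hidden layer of a random network.

\section{Main results}\label{sec:main}

Our main theorem says that the correct value of $T$ is the sample size.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:data} and \ref{as:net} hold. The following statements are true for all $d$, all widths and all $M$.
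\begin{enumerate}
\item[(a)] For every finite $T\ge M$ and every estimator $\hat y$,
\[
\E\big(f_{\btheta}(\tilde{\bx})-\hat y\big)^2\ge B(M,T)-C\Big(\frac MT+\frac1N\Big)^{1/24}.
\]
\item[(b)] The optimal error satisfies
\[
\big|\cE(M)-B(M,M)\big|\le C\Big(\Delta(M)+\frac1N\Big)^{1/24}.
\]
\item[(c)] For every $\eta\in(0,1)$, the set $\{T>0:\Delta(T)>\eta\}$ meets at most $C\eta^{-(L-1)}$ dyadic intervals.
\end{enumerate}
In particular, $|\cE(M)-B(M,M)|\le C(\eta+1/N)^{1/24}$ for every $M$ outside at most $C\eta^{-(L-1)}$ dyadic intervals.
\end{theorem}

The proof is in Section \ref{sec:pfmain}. We first comment on the statement.

\begin{remark}
For $L=2$, the bound $B^{(2)}$ of \cite{SZ} is the error of a learner who is told $W^{(1)}$, that is, $B(M,\infty)$. Part (a) says that it suffices to reveal the components of $W^{(1)}$ along the input directions whose eigenvalues are not much smaller than $N/M$. Part (b) says that, outside the exceptional ranges, revealing them does not change the error.
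\end{remark}

\begin{remark}
We do not identify $\cE(M)$ inside the exceptional intervals, and in view of \cite{MTMKZ,XMZK} we do not expect the formula to hold there. Their number, however, stays bounded as the network grows. Since $\cE$ is nonincreasing, its value at an exceptional $M$ lies between its values at the nearest non-exceptional sample sizes. Thus, at any fixed accuracy, the whole learning curve is determined up to a bounded factor in $M$.
\end{remark}

\begin{remark}
The exponent $1/24$ is not optimized. If the $\sigma_l$ and their first three derivatives are bounded by $\Lambda$, the smoothing step in Lemma \ref{lem:layer} is not needed and the proof gives $1/6$. The proof of (b) also gives the mutual information:
\[
\frac1M\Big|I(\btheta;Z)-\frac12\E\log\det\big(I_M+\se^{-2}(K^M_L)_X\big)\Big|\le C\Big(\Delta(M)+\frac1N\Big)^{1/8}.
\]
\end{remark}

When the sample size is not much larger than the width, no exceptions are needed and the kernel becomes deterministic.

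\begin{theorem}\label{thm:nngp}
Consider any sequence of models satisfying Assumptions \ref{as:data} and \ref{as:net}, with $L,\Lambda,\se$ fixed, $N\to\infty$ and $M\le N^{1+o(1)}$. Then
\[
\cE(M)-G_M(K_L^0)\to0 .
\]
\end{theorem}

We show in Section \ref{sec:perf} that $N^{1+o(1)}$ cannot be replaced by $N^{1+c}$ for any $c>0$.

\subsection{Special cases}

In this subsection $L=2$. We write $c_k$ for the square of the $k$th coefficient of $\sigma_1$ in the orthonormal Hermite basis, and $\kappa(t)=\sum_{k\ge0}c_kt^k$.

\subsubsection{Two layers}

Here $\Delta(M)=\delta(K_1,N/M)$ is an explicit function of the eigenvalues of $\E\bx\bx^T/d$, and the random kernel can be replaced by a deterministic one. Split $K_1=H_1+U_1$ at $N/M$, let $g\sim\GP(H_1)$ and $u\sim\GP(U_1)$ be independent, and set
\[
V(\bx,\bx')=\E_g\Cov_u\Big(\sigma_1\big(g(\bx)+u(\bx)\big),\,\sigma_1\big(g(\bx')+u(\bx')\big)\Big).
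\]
If $\|\bx\|^2=d$ almost surely, Mehler's formula gives
\begin{equation}\label{eq:V}
V(\bx,\bx')=\kappa\big(K_1(\bx,\bx')\big)-\kappa\big(H_1(\bx,\bx')\big).
\end{equation}

\begin{corollary}\label{cor:two}
Under Assumptions \ref{as:data} and \ref{as:net} with $L=2$,
\[
|\cE(M)-G_M(V)|\le C\Big(\Delta(M)+\frac1N+\frac NM\Big)^{1/24}.
\]
\end{corollary}

The range in which $N/M$ is not small is covered by Theorem \ref{thm:nngp}.

\subsubsection{Gaussian inputs in the proportional regime}

To compare with \cite{SZ}, fix $\sigma_1$, let $\bx\sim\mathcal N(0,I_d)$, and let $N/d\to\beta_1$ and $d/M\to\gamma_0$, both in $(0,\infty)$, as $d\to\infty$. Put $c_*=\sum_{k\ge2}c_k$. Then Theorem \ref{thm:nngp} reduces to
\begin{equation}\label{eq:gauss}
\cE(M)\to c_*+c_1\Big(1-\frac1{\gamma_0}\int\frac{c_1s}{c_1s+c_*+\se^2}\,d\rho_{\gamma_0^{-1}}(s)\Big).
\end{equation}
This is the formula predicted in \cite{CKZ} and proved for smooth odd activations in \cite{CTBB}. In the notation of \cite{SZ}, $c_1=\xi/\alpha_2$ and $c_*=(\eta_0-\xi)/\alpha_2$, and their bound $B^{(1)}$ is the right side of \eqref{eq:gauss} with $c_*$ replaced by $0$. It therefore falls short of the optimal error by at least $c_*$.

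\section{Performance evaluation}\label{sec:perf}

We now compare the optimal error with that of kernel methods. For $L=2$ the covariance of $f_{\btheta}$ is exactly $K_2^0$. Hence $G_M(K_2^0)$ is the smallest error among estimators that are linear in the labels. This class contains kernel ridge regression with any kernel and penalty chosen without looking at the labels.

We take inputs with independent coordinates, whose variances follow Zipf's law:
\begin{equation}\label{eq:zipf}
x_j=\pm\sqrt{d\lambda_j}\ \text{ with equal probabilities},\qquad \lambda_j=\frac1{j\ell_d},\qquad \ell_d=\sum_{j\le d}\frac1j .
\end{equation}

\begin{proposition}\label{prop:zipf}
Let $L=2$, fix a Lipschitz $\sigma_1$, and let the inputs be as in \eqref{eq:zipf}. Suppose that $N=d^{a+o(1)}$ and $M=d^{b+o(1)}$ with $0<a<b$. Let $t_1,t_2,\ldots$ be independent and uniform on $[0,1]$. Then, as $d\to\infty$,
\begin{align*}
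\cE(M)&\to\sum_{k\ge1}c_k\,\PP\Big(t_1+\cdots+t_k>b,\ \max_{i\le k}t_i>b-a\Big),\\
G_M(K_2^0)&\to\sum_{k\ge1}c_k\,\PP\big(t_1+\cdots+t_k>b\big).
\end{align*}
\end{proposition}

The two limits differ whenever $c_k>0$ for some $k>b/\min(1,b-a)$. A Lipschitz function with a finite Hermite expansion is affine. So for every non-affine activation and every $b>a$, kernel methods are suboptimal by a constant. This shows that the range of Theorem \ref{thm:nngp} is sharp.

\section{Proof of the main theorems}\label{sec:proofs}

We refer to the facts in Appendix \ref{sec:app} as (A1)--(A5).

The proofs compare mutual informations for samples with unequal noise levels. Call $\bs\in[0,\se^{-2}]^n$ \emph{admissible} if $n\le2M$. Let $X=(\bx_1,\ldots,\bx_n)$ be i.i.d.\ with law $p$, and let $\bz\sim\mathcal N(0,I_n)$ be independent of $X$. For a random function $f$ and a $\sigma$-field $\cF$, jointly independent of $(X,\bz)$, put
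\[
Y_f=\big(\sqrt{s_\mu}f(\bx_\mu)+z_\mu\big)_{\mu\le n},\qquad I_{f|\cF}(\bs)=h(Y_f|X,\cF)-h(\bz).
\]
This is the information that $Y_f$ carries about $f$, given $X$ and $\cF$. We write $I_f$ if $\cF$ is trivial. If $K$ is $\cF$-measurable and $f\sim\GP(K)$ given $\cF$, then $I_{f|\cF}$ equals
\[
I_K(\bs)=\tfrac12\E\log\det\big(I_n+\mathrm{diag}(\bs)^{1/2}K_X\,\mathrm{diag}(\bs)^{1/2}\big).
\]
All estimates below are uniform over admissible $\bs$, which we drop from the notation.

Let $F_l:\R^{N_l}\to\R$ be the random map that sends $\bq^l$ to the output of the network. It depends on $W^{(l+1)},\ldots,W^{(L)}$, and $F_L$ is the identity. These weights are taken independent of the variables in \eqref{eq:rec}.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

The argument rests on three lemmas, which are stated and proved after it. Lemma \ref{lem:layer} averages one layer, Lemma \ref{lem:net} contains estimates on $F_l$, and Lemma \ref{lem:conv} converts information into generalization error.

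Given $K_l$ and $\bx$, the variable $g_i(\bx)+u(\bx)$ in \eqref{eq:rec} is $\mathcal N(0,K_l(\bx,\bx))$. Jensen's inequality and induction on $l$ give the first bound in
\begin{equation}\label{eq:mom}
\E K_l(\bx,\bx)^2\le C,\qquad \E(\Tr K_l)^2\le C,\qquad \Delta(T)\le C,
\end{equation}
and the other two follow from it. In the same way $\E f_{\btheta}(\bx)^4\le C$. Fix $T\ge M$ and set
\[
\eta=\frac1N+\frac{M\Delta(T)}T .
\]
Since $\cE(M)$ and $B(M,T)$ are at most $C$, we may assume in (a) and (b) that $\eta\le1$.

\paragraph{The lower bound (a).}
Let $\cF_l$ be generated by the processes $g_i$ drawn in steps $1,\ldots,l-1$ of the recursion. Define $f_l(\bx)=F_l(\bq(\bx))$, where, given $\cF_l$, the $N_l$ coordinates of $\bq$ are independent with law $\GP(K_l)$. For $l<L$ we realize these coordinates as $g_i+u_i$, with the $g_i$ of step $l$ and independent $u_i\sim\GP(U_l)$. Then $f_1$ has the law of $f_{\btheta}$, and $f_L\sim\GP(K_L)$ given $\cF_L$.

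The eigenvalues of $U_l$ are $\tau_l\lambda_j/(\tau_l+\lambda_j)$, where $\lambda_j$ are those of $K_l$. Since $t^2/(1+t)^2\le\log(1+t^2)$, we have $\E_{\bx,\bx'}U_l(\bx,\bx')^2\le\tau_l\,\delta(K_l,\tau_l)$. Bounding the diagonal entries by \eqref{eq:mom}, we get
\begin{equation}\label{eq:U}
\frac{\E\|(U_l)_X\|_{\HS}^2}{N_l}\le\frac{Cn}{N}+\frac{n^2\Delta(T)}T\le CM\eta .
\end{equation}
Apply Lemma \ref{lem:layer} conditionally on $X$ and $\cF_l$, with $A=\eta^{-1/8}$. By \eqref{eq:mom} and \eqref{eq:U},
\[
\E\,\cW^2\big(\Law(Y_{f_l}|X,\cF_{l+1}),\Law(Y_{f_{l+1}}|X,\cF_{l+1})\big)\le CM\eta^{1/4}.
\]
Since $\cW^2$ is jointly convex, the same bound holds when we condition on $X$ alone. Hence (A3) gives
\begin{equation}\label{eq:step}
|I_{f_l|\cF_{l+1}}-I_{f_{l+1}|\cF_{l+1}}|\le CM\eta^{1/8},\qquad |I_{f_l}-I_{f_{l+1}}|\le CM\eta^{1/8}.
\end{equation}
Summing the second inequality over $l$,
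\begin{equation}\label{eq:mix}
|I_{f_{\btheta}}-I_{f_L}|\le CM\eta^{1/8}.
\end{equation}
Lemma \ref{lem:conv}(ii) now yields $\cE(M)\ge B(M,T)-C\eta^{1/24}$. As $\Delta(T)\le C$, this proves (a).

\paragraph{The two-sided bound (b).}
Take $T=M$. We show that revealing the $g_i$ of step $l$ changes the information by little:
\begin{equation}\label{eq:cost}
0\le I_{f_l|\cF_l}-I_{f_l|\cF_{l+1}}=I\big((g_i)_i;Y_{f_l}\,\big|\,X,\cF_l\big)\le CM\,\E\,\delta(K_l,\tau_l).
\end{equation}
Condition on $\cF_l$, and write $\tau=\tau_l$ and $\delta=\delta(K_l,\tau)$. Let $e_j$ be the eigenvectors of the operator $\Sigma$ of $K_l$. We may write
\begin{equation}\label{eq:KL}
g_i(\bx)=\sum_j\xi_{ij}\langle e_j,\Phi^h(\bx)\rangle,\qquad \E_{\bx}\langle e_j,\Phi^h(\bx)\rangle^2=\lambda_j^h:=\frac{\lambda_j^2}{\lambda_j+\tau}\le\frac{\lambda_j^2}\tau ,
\end{equation}
with independent standard Gaussians $\xi_{ij}$. Introduce $\zeta_{ij}=(\lambda_j^h/\tau)^{1/2}\xi_{ij}+z'_{ij}$, where the $z'_{ij}$ are fresh standard Gaussians, and let $\hat g_i=\E[g_i|\zeta]$. Since $N_l=M\tau$,
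\begin{gather*}
I(\xi;\zeta)=\frac{N_l}2\sum_j\log(1+\lambda^h_j/\tau)\le\frac{M\delta}2,\\
\E\big(g_i(\bx)-\hat g_i(\bx)\big)^2=\sum_j\frac{\lambda_j^h}{1+\lambda_j^h/\tau}\le\sum_j\tau\log(1+\lambda_j^h/\tau)\le\delta .
\end{gather*}
The variables $X$, $(u_i)_i$ and $F_l$ are independent of $(\xi,\zeta)$. By the chain rule,
\[
I(\xi;Y_{f_l}|X)\le I(\xi;\zeta)+I\big(\xi;Y_{f_l}\,\big|\,\zeta,(u_i)_i,F_l,X\big).
\]
In the last term, the function $\hat f=F_l((\hat g_i+u_i)_i)$ is known. The capacity bound for the Gaussian channel and Lemma \ref{lem:net}(i) show that this term is at most
\[
\frac12\sum_\mu s_\mu\E\big(f_l(\bx_\mu)-\hat f(\bx_\mu)\big)^2\le Cn\delta .
\]
Averaging over $\cF_l$ proves \eqref{eq:cost}.

Now $I_{f_1|\cF_1}=I_{f_{\btheta}}$ and $I_{f_L|\cF_L}=I_{K_L}$. Using \eqref{eq:cost} and the first inequality in \eqref{eq:step} alternately, we obtain
\begin{equation}\label{eq:info}
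|I_{f_{\btheta}}-I_{K_L}|\le CM\eta^{1/8},\qquad\eta=\Delta(M)+1/N .
\end{equation}
Lemma \ref{lem:conv}(i) gives (b).

\paragraph{The exceptional set (c).}
In this part $\eta\in(0,1)$ is arbitrary. We begin with a random kernel $K$ that does not depend on $T$ and has $\E\Tr K\le C$. We have
\begin{equation}\label{eq:int}
\int_0^\infty\delta(K,\tau)\frac{d\tau}\tau=\pi\Tr K,\qquad \delta(K,\tau')\ge\tfrac12\delta(K,\tau)\quad\text{if }\tfrac12\le\tau'/\tau\le2 .
\end{equation}
The first relation follows from $\int_0^\infty\log(1+t^{-2})dt=\pi$, and the second from the concavity of the logarithm. Consequently
\begin{equation}\label{eq:few}
\{T:\E\,\delta(K,N_l/T)>\eta\}\ \text{ meets at most $C/\eta$ dyadic intervals.}
\end{equation}
It remains to control the dependence of $K_l^T$ on $T$.

We couple all values of $T$. Let $\cH_1=\R^d$ and $\Phi_1(\bx)=\bx/\sqrt d$. Given the Hilbert space $\cH_l$, let $\beta_l$ be an isonormal Gaussian process over $\cH_l$, defined on an auxiliary standard probability space $\Omega_l$, and put $\cH_{l+1}=L^2(\Omega_l)^{N_l}$. Let $\xi_{l,i}$ be independent isonormal processes over $\cH_l$, defined on the main probability space. Then
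\[
\Phi_{l+1}^T(\bx)=N_l^{-1/2}\Big(\sigma_l\big(\xi_{l,i}(\Phi^h(\bx))+\beta_l(\Phi^u(\bx))\big)\Big)_{i\le N_l}\in\cH_{l+1}
\]
is a feature map of $K_{l+1}^T$. Here $(\Phi^h,\Phi^u)=:\Theta_\tau\Phi_l^T$ is the splitting of $\Phi_l^T$ at $\tau=N_l/T$. Write $[\Phi]^2=\E\|\Phi(\bx)\|^2$, the expectation being over $\bx$ and the $\xi_{l,i}$. With $\tau'=N_l/T'$, the Lipschitz property of $\sigma_l$ gives
\begin{equation}\label{eq:s1}
[\Phi_{l+1}^T-\Phi_{l+1}^{T'}]\le\Lambda\,[\Theta_\tau\Phi_l^T-\Theta_{\tau'}\Phi_l^{T'}].
\end{equation}

A feature map is a Hilbert--Schmidt operator from $L^2(p)$ to its Hilbert space, with singular values $\sqrt{\lambda_j}$. Consider the functions
\[
\frac{t^2}{\sqrt{t^2+\tau}},\qquad\frac{t\sqrt\tau}{\sqrt{t^2+\tau}},\qquad\sqrt{\tau\log(1+t^4/\tau^2)} .
\]
Each vanishes at $0$ and is $2$-Lipschitz on $[0,\infty)$, for every $\tau$. Applied to the singular values of $\Phi$, they produce $\Phi^h$, $\Phi^u$ and an operator of squared Hilbert--Schmidt norm $\delta(K,\tau)$. So by (A5), for random feature maps $\Phi,\Phi'$ with kernels $K,K'$,
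\begin{equation}\label{eq:s2}
[\Theta_\tau\Phi-\Theta_\tau\Phi']\le3[\Phi-\Phi'],\qquad \E\,\delta(K',\tau)\le2\E\,\delta(K,\tau)+8[\Phi-\Phi']^2 .
\end{equation}
Also, since $(\sqrt a-\sqrt b)^2\le|a-b|$ and $\tau/(\tau+\lambda)$ increases with $\tau$,
\begin{equation}\label{eq:s3}
[\Theta_\tau\Phi-\Theta_{\tau'}\Phi]^2\le2|m_\Phi(\tau)-m_\Phi(\tau')|,\qquad m_\Phi(\tau)=\E\sum_j\frac{\tau\lambda_j}{\tau+\lambda_j}.
\end{equation}
The function $m_\Phi$ is monotone and takes values in $[0,\E\Tr K]$.

We claim that for each $l$, $(0,\infty)$ can be partitioned into at most $C\eta^{-(l-1)}$ intervals such that $[\Phi_l^T-\Phi_l^{T'}]^2\le C\eta$ whenever $T,T'$ lie in the same interval. For $l=1$ one interval suffices. Given an interval $J$ of the partition for $l$, choose $T_0\in J$ and put $\Phi=\Phi_l^{T_0}$. Cut $J$ into at most $C/\eta$ intervals on which $m_\Phi(N_l/T)$ varies by at most $\eta$. For $T,T'$ in one of them, \eqref{eq:s1}--\eqref{eq:s3} give
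\[
[\Phi_{l+1}^T-\Phi_{l+1}^{T'}]\le\Lambda\big(3[\Phi_l^T-\Phi]+\sqrt{2\eta}+3[\Phi-\Phi_l^{T'}]\big)\le C\sqrt\eta .
\]
This proves the claim.

For $T\in J$, \eqref{eq:s2} gives $\E\,\delta(K_l^T,N_l/T)\le2\E\,\delta(K_l^{T_0},N_l/T)+C\eta$. By \eqref{eq:few}, this is at most $C\eta$ outside $C/\eta$ dyadic intervals. Taking the union over $J$ and over $l\le L-1$, we find that $\Delta(T)\le C\eta$ outside $C\eta^{-(L-1)}$ dyadic intervals. Replacing $\eta$ by $\eta/C$ completes the proof. \qed

\bigskip
We turn to the three lemmas.

\begin{lemma}\label{lem:layer}
Fix $1\le l<L$, $\bs\in[0,\se^{-2}]^n$ and positive semidefinite $n\times n$ matrices $H,U$, and put $K=H+U$. Let $g_i\sim\mathcal N(0,H)$ and $u_i\sim\mathcal N(0,U)$, $i\le N_l$, be independent, and set
\[
K^+=\frac1{N_l}\sum_i\E_{u_i}\,\sigma_l(g_i+u_i)\,\sigma_l(g_i+u_i)^T .
\]
Given $g=(g_i)_i$, let $(\bq_1,\ldots,\bq_n)$ be an $N_{l+1}\times n$ matrix with independent $\mathcal N(0,K^+)$ rows. Let $P_g$ and $Q_g$ be the conditional laws, given $g$, of
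\[
\big(\sqrt{s_\mu}F_l((g_{i\mu}+u_{i\mu})_i)+z_\mu\big)_\mu\qquad\text{and}\qquad\big(\sqrt{s_\mu}F_{l+1}(\bq_\mu)+z_\mu\big)_\mu ,
\]
where the weights and $\bz$ are independent of everything else. Then, for every $A\ge1$,
\[
\E\,\cW^2(P_g,Q_g)\le\frac C{A^2}\sum_\mu(1+K_{\mu\mu}^2)+\frac{CA^6\|U\|_{\HS}^2}{N_l}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing.} Let $\pi_A$ be the nearest point projection onto $[-A,A]$. For each activation $\sigma$, put $\sigma^A(t)=\E\,\sigma(\pi_A(t+z/A))$ with $z\sim\mathcal N(0,1)$. Then $\sigma^A$ is smooth and $\Lambda$-Lipschitz, and
\begin{equation}\label{eq:smooth}
|\sigma^A(t)-\sigma(t)|\le\frac{C(1+t^2)}A,\qquad|(\sigma^A)^{(k)}|\le CA^{k-1}\quad(0\le k\le3).
\end{equation}
A superscript $A$ will indicate that all activations have been smoothed in this way.

By Lemma \ref{lem:net}(ii), $\E\,\cW^2(P_g,P^A_g)\le CA^{-2}\sum_\mu(1+K_{\mu\mu}^2)$. The same bound holds for $Q_g$ and $Q_g^A$. To see this, note that $K^+$ is the Gram matrix of the vectors $N_l^{-1/2}(\sigma_l(g_{i\mu}+u_{i\mu}))_i$, regarded as square integrable functions of $u$, and similarly for $K^{+,A}$. Applying the same isonormal processes to both families couples $\bq_\mu$ with $\bq_\mu^A$. By \eqref{eq:smooth}, corresponding coordinates satisfy $\E(q-q^A)^2\le CA^{-2}(1+K_{\mu\mu}^2)$ and $\E q^4\le C(1+K_{\mu\mu}^2)$, so Lemma \ref{lem:net}(ii) applies again.

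It therefore suffices to prove, for every fixed $g$, that
\begin{equation}\label{eq:goal}
\cW^2(P^A_g,Q^A_g)\le CA^6\|U\|_{\HS}^2/N_l .
\end{equation}
From now on $g$ is fixed, $\sigma=\sigma_l^A$ and $F=F_{l+1}^A$.

\medskip
\emph{Step 2: interpolation.} Put $\phi_i=\sigma(g_i+u_i)\in\R^n$ and $m_i=\E\phi_i$. With $u'$ an independent copy of $u_i$, define
\[
\Gamma^i_{\mu\nu}=U_{\mu\nu}\,\sigma'(g_{i\nu}+u_{i\nu})\int_0^1\E_{u'}\,\sigma'\big(g_{i\mu}+ru_{i\mu}+\sqrt{1-r^2}\,u'_\mu\big)\,dr .
\]
This is a function of $u_i$ alone. By (A1), for smooth $\chi:\R^n\to\R$,
\begin{equation}\label{eq:stein}
\E(\phi_{i\mu}-m_{i\mu})\chi(\phi_i)=\sum_\nu\E\,\Gamma^i_{\mu\nu}\,\partial_\nu\chi(\phi_i),\qquad|\Gamma^i_{\mu\nu}|\le\Lambda^2|U_{\mu\nu}| .
\end{equation}
In particular, $\bar\Gamma^i=\E\Gamma^i$ is the covariance matrix of $\phi_i$.

Let $\bw_i\in\R^{N_{l+1}}$ be the columns of $W^{(l+1)}$, and let $\bw_i'$ be independent copies of them. Let $(\boldsymbol\gamma_1,\ldots,\boldsymbol\gamma_n)$ be an independent $N_{l+1}\times n$ matrix with i.i.d.\ rows of law $\mathcal N(0,N_l^{-1}\sum_i\bar\Gamma^i)$. For $t\in[0,1]$ set
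\begin{equation}\label{eq:interp}
\bq^t_\mu=\frac1{\sqrt{N_l}}\sum_i\big(m_{i\mu}+\sqrt t\,(\phi_{i\mu}-m_{i\mu})\big)\bw_i+\sqrt{1-t}\,\boldsymbol\gamma_\mu ,
\end{equation}
and $Y^t_\mu=\sqrt{s_\mu}F(\bq^t_\mu)+z_\mu$. Then $Y^1\sim P_g^A$. At $t=0$ the rows of $(\bq^t_\mu)_\mu$ are independent centered Gaussians with covariance $N_l^{-1}\sum_i(m_im_i^T+\bar\Gamma^i)=K^{+,A}$, so $Y^0\sim Q^A_g$.

Let $\psi\in C_c^\infty(\R^n)$ and $0<t<1$. We differentiate $\E\psi(Y^t)$, and then integrate by parts in $\phi_i$, using \eqref{eq:stein}, and in $\boldsymbol\gamma$. The latter produces traces, which we write as $\Tr S=\E\,\bw_i'^{\,T}S\bw'_i$. The result is
\[
\frac d{dt}\E\psi(Y^t)=\frac12\E\Big[\sum_{\mu,\nu}\sqrt{s_\mu s_\nu}\,R_{\mu\nu}\,\partial_\mu\partial_\nu\psi(Y^t)+\sum_\mu\sqrt{s_\mu}\,D_\mu\,\partial_\mu\psi(Y^t)\Big],
\]
where
\begin{align*}
R_{\mu\nu}&=\frac1{N_l}\sum_i\Big(\Gamma^i_{\mu\nu}\,\partial_{\bw_i}F(\bq^t_\mu)\,\partial_{\bw_i}F(\bq^t_\nu)-\bar\Gamma^i_{\mu\nu}\,\partial_{\bw'_i}F(\bq^t_\mu)\,\partial_{\bw'_i}F(\bq^t_\nu)\Big),\\
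D_\mu&=\frac1{N_l}\sum_i\Big(\Gamma^i_{\mu\mu}\,\partial^2_{\bw_i}F(\bq^t_\mu)-\bar\Gamma^i_{\mu\mu}\,\partial^2_{\bw'_i}F(\bq^t_\mu)\Big).
\end{align*}
These operations are justified because $\phi_i$ is bounded and the derivatives of $F$ are bounded by polynomials in its weights. Since $R$ does not depend on $\bz$, one more integration by parts, in $z_\nu$, gives
\begin{equation}\label{eq:vel}
\frac d{dt}\E\psi(Y^t)=\E\langle\bv^t,\nabla\psi(Y^t)\rangle,\qquad v^t_\mu=\frac{\sqrt{s_\mu}}2\Big(D_\mu+\sum_\nu\sqrt{s_\nu}R_{\mu\nu}z_\nu\Big).
\end{equation}
We show below that, uniformly in $t$,
\begin{equation}\label{eq:RD}
\|R_{\mu\nu}\|_{L^2}\le\frac{CA^3|U_{\mu\nu}|}{\sqrt{N_l}},\qquad\|D_\mu\|_{L^2}\le\frac{CA^3U_{\mu\mu}}{\sqrt{N_l}} .
\end{equation}
As $\bz$ is independent of $R$, this gives $\E\|\bv^t\|^2\le CA^6\|U\|_{\HS}^2/N_l$. Then \eqref{eq:goal} follows from \eqref{eq:vel} and (A2).

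\medskip
\emph{Step 3: proof of \eqref{eq:RD}.} Write $R_{\mu\nu}$ or $D_\mu$ as $N_l^{-1}\sum_ia_i$, with $\nu=\mu$ in the second case. Let $a_i^{(j)}$ be obtained from $a_i$ by deleting the $j$th summand of \eqref{eq:interp} from the points $\bq^t_\mu,\bq^t_\nu$ at which $F$ is differentiated. The deleted summand is $\bw_j$ times a scalar of size at most $CA/\sqrt{N_l}$. We integrate the next derivative of $F$ along the segment between the two points, and use Lemma \ref{lem:net}(iii), H\"older's inequality and \eqref{eq:stein}. This gives, with $b=CA^3|U_{\mu\nu}|$,
\[
\|a_i\|_{L^2}\le b,\qquad\|a_i-a_i^{(j)}\|_{L^2}\le b/\sqrt{N_l}\quad\text{for all $i,j$, including $j=i$.}
\]

Let $\E_j$ integrate out $(u_j,\bw_j,\bw'_j)$, and put $\Pi_j=1-\E_j$. The $\Pi_j$ are commuting orthogonal projections in $L^2$. We have $a_i^{(i)}=\Gamma^i_{\mu\nu}Q(\bw_i)-\bar\Gamma^i_{\mu\nu}Q(\bw_i')$ for a quadratic form $Q$ that is independent of $(u_i,\bw_i,\bw'_i)$. Hence $\E_ia_i^{(i)}=0$. For $j\ne i$ we have $\Pi_ja_i^{(j)}=0$. It follows that
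\[
\|\E_ia_i\|_{L^2}\le b/\sqrt{N_l},\qquad\|\Pi_ja_i\|_{L^2}\le b/\sqrt{N_l}\quad(j\ne i).
\]
For $i\ne j$, therefore,
\[
|\E(\Pi_ia_i)(\Pi_ja_j)|=|\E(\Pi_i\Pi_ja_i)(\Pi_i\Pi_ja_j)|\le b^2/N_l .
\]
Altogether,
\[
\Big\|\sum_ia_i\Big\|_{L^2}\le\sum_i\|\E_ia_i\|_{L^2}+\Big\|\sum_i\Pi_ia_i\Big\|_{L^2}\le(1+\sqrt2)\,b\sqrt{N_l},
\]
which is \eqref{eq:RD}.
\end{proof}

In the next lemma, $F_l^A$ is built from the same weights as $F_l$ and from the smoothed activations of \eqref{eq:smooth}.

\begin{lemma}\label{lem:net}
Let $\bq,\bq',\bv_1,\bv_2,\bv_3$ be random vectors in $\R^{N_l}$, jointly independent of the weights of $F_l$. Suppose that each $\bv_i$ is standard Gaussian. No other independence is assumed. Then:
\begin{enumerate}
\item[(i)] $\E(F_l(\bq)-F_l(\bq'))^2\le CN_l^{-1}\E\|\bq-\bq'\|^2$.
\item[(ii)] $\E(F_l(\bq)-F^A_l(\bq'))^2\le CN_l^{-1}\E\|\bq-\bq'\|^2+CA^{-2}\big(1+N_l^{-1}\sum_i\E q_i^4\big)$.
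\item[(iii)] $\|\partial_{\bv_1}\cdots\partial_{\bv_k}F_l^A(\bq)\|_{L^4}\le CA^{k-1}$ for $k=1,2,3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider (ii). Given $\bq$ and $\bq'$, each coordinate of the difference between the two next pre-activations is a centered Gaussian with variance
\[
\frac1{N_l}\|\sigma_l(\bq)-\sigma_l^A(\bq')\|^2\le\frac C{N_l}\|\bq-\bq'\|^2+\frac C{A^2}\Big(1+\frac1{N_l}\sum_iq_i^4\Big).
\]
Each coordinate of the next pre-activation of $\bq$ has conditional fourth moment at most $C(1+N_l^{-1}\sum_iq_i^4)$. Iterating over the layers proves (ii). The same argument without the smoothing term proves (i).

For (iii), write $\partial_S=\prod_{i\in S}\partial_{\bv_i}$ for a nonempty $S\subset\{1,2,3\}$. We show by induction over the layers that, for every $2\le r<\infty$, the derivative $\partial_S$ of each pre-activation coordinate has $L^r$ norm at most $C_rA^{|S|-1}$. In layer $l$ this derivative is a standard Gaussian if $|S|=1$, and zero otherwise. For the inductive step, the chain rule gives
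\[
\partial_S\,\sigma^A(q)=\sum_{\{S_1,\ldots,S_m\}}(\sigma^A)^{(m)}(q)\prod_{a=1}^m\partial_{S_a}q ,
\]
where the sum is over partitions of $S$. By H\"older's inequality and \eqref{eq:smooth}, each term has $L^r$ norm at most $C_rA^{m-1}A^{|S|-m}$. The derivative $\partial_S$ of a coordinate in the next layer is conditionally a centered Gaussian, whose variance is the average of the $(\partial_S\sigma^A(q_i))^2$. Minkowski's inequality completes the induction.
\end{proof}

For a random function $f$, let $\cE_f(m)$ be the optimal generalization error from $m$ samples when $f$ replaces $f_{\btheta}$.

\begin{lemma}\label{lem:conv}
Let $f$ be a random function and $K$ a random positive semidefinite function, with $\E f(\bx)^4\le C$ and $\E K(\bx,\bx)^2\le C$. Let $\tilde f\sim\GP(K)$ given $K$, and let $\eta>0$.
\begin{enumerate}
\item[(i)] If $|I_f-I_K|\le\eta M$ for all admissible $\bs$, then $|\cE_f(M)-\E G_M(K)|\le C\eta^{1/3}$.
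\item[(ii)] If $|I_f-I_{\tilde f}|\le\eta M$ for all admissible $\bs$, then $\cE_f(M)\ge\E G_M(K)-C\eta^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\cE_K(m)=\E G_m(K)$. This is the optimal error for $\tilde f$ when $K$ is revealed, so $\cE_K\le\cE_{\tilde f}$. We first show that
\begin{equation}\label{eq:cont}
0\le\cE_K(m)-\cE_K(m+1)\le C/(m+1).
\end{equation}
Take $m+2$ samples, and put $P=(K_X+\se^2I)^{-1}$ and $b_\mu=K(\bx_\mu,\bx_\mu)+\se^2$. Given $K$ and $X$, the variance of the first label conditionally on all the others is $v'=1/P_{11}$. Conditionally on all but the second it is $v=P_{22}/(P_{11}P_{22}-P_{12}^2)$. The difference in \eqref{eq:cont} equals $\E(v-v')$. We have $v\le b_1$ and $1/P_{\mu\mu}\le b_\mu$. Treating the cases $b_2\le b_1$ and $b_1\le b_2$ separately,
\[
v-v'=\frac{vP_{12}^2}{P_{11}P_{22}}\le\frac{b_1^2P_{12}^2}{P_{11}}+\frac{b_2^2P_{12}^2}{P_{22}} .
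\]
Now $\sum_\nu P_{1\nu}^2=(P^2)_{11}\le P_{11}/\se^2$. By exchangeability of the samples, each term on the right has mean at most $\E b_1^2/(\se^2(m+1))$. This proves \eqref{eq:cont}.

We may assume that $\eta\le1/8$. Put $k=\lceil\eta^{1/3}M\rceil$ and $t=\eta^{1/3}\se^{-2}$. For $m\le M$, let $\bs$ consist of $m$ entries $\se^{-2}$, and let $\bs'$ be $\bs$ followed by $k$ entries $t$. For $*\in\{f,\tilde f,K\}$ define
\[
D_*(m)=\frac2{kt}\big(I_*(\bs')-I_*(\bs)\big).
\]
By the chain rule, $I_*(\bs')-I_*(\bs)$ is a sum of $k$ terms. The $j$th is the information in one scalar observation with signal-to-noise ratio $t$, given the inputs, $m$ ordinary labels and $j-1$ noisier ones. The expected conditional variance of the observed value lies between $\cE_*(m+k-1)$ and $\cE_*(m)$. Applying (A4) conditionally, we get
\[
\cE_*(m+k-1)-Ct\le D_*(m)\le\cE_*(m).
\]
Under the hypothesis of (i), $|D_f-D_K|\le4\eta M/(kt)\le C\eta^{1/3}$. Taking $m=M$ and then $m=M-k+1$ gives
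\[
\cE_K(M+k-1)-C\eta^{1/3}\le\cE_f(M)\le\cE_K(M-k+1)+C\eta^{1/3}.
\]
Under the hypothesis of (ii), the left inequality holds with $\cE_{\tilde f}$ in place of $\cE_K$, and hence also as written. Since $k-1\le\eta^{1/3}M\le M/2$, both claims follow from \eqref{eq:cont}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nngp}}

Take $T=\max(M,N)\log N$. Then $T=N^{1+o(1)}$, and \eqref{eq:mix} gives $|I_{f_{\btheta}}-I_{f_L}|=o(M)$. We will show that $K_L=K_L^T$ is close to $K_L^0$ in the pseudometric
\[
\dd(K,K')^2=\sup_{n\geq 1}\frac1n\E\,\cW^2\big(\mathcal N(0,K_X),\mathcal N(0,K'_X)\big).
\]
If $K$ and $K'$ have feature maps in a common space, applying one isonormal process to both shows that $\dd(K,K')^2\le\E\|\Phi(\bx)-\Phi'(\bx)\|^2$.

Let $\cK_lK(\bx,\bx')=\E_{q\sim\GP(K)}\,\sigma_l(q(\bx))\sigma_l(q(\bx'))$, so that $K^0_{l+1}=\cK_lK_l^0$. If $(q,q')$ is an optimal coupling of $\mathcal N(0,K_X)$ and $\mathcal N(0,K'_X)$, the variables $\sigma_l(q_\mu)$ and $\sigma_l(q'_\mu)$ are feature vectors for $(\cK_lK)_X$ and $(\cK_lK')_X$ in a common $L^2$ space. Hence
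\begin{equation}\label{eq:lipK}
\dd(\cK_lK,\cK_lK')\le\Lambda\,\dd(K,K').
\end{equation}
We claim that, for all integers $r,k\ge1$,
\begin{equation}\label{eq:trunc}
\dd(K_{l+1},\cK_lK_l)^2\le C\Big(\frac1{r\tau_l}+\frac1k+\frac{9^k(r+1)^{2k}}{N_l}\Big).
\end{equation}
The proof is by polynomial truncation, in the spirit of \cite{EMS}.

Condition on $K_l$. Write $g\sim\GP(H_l)$ as in \eqref{eq:KL}, in terms of a standard Gaussian sequence $\xi$, and put $\phi_{\bx}(\xi,u)=\sigma_l(g(\bx)+u(\bx))$. Both kernels in \eqref{eq:trunc} are Gram kernels of the functions $\phi_{\bx}$, with $u\sim\GP(U_l)$. For $\cK_lK_l$ the sequence $\xi$ has its Gaussian law. For $K_{l+1}$ it has the empirical law of $N_l$ independent copies. The mean of the empirical law is the Gaussian law, so replacing $\phi_{\bx}$ by another function $\phi'_{\bx}$ moves each kernel by at most $\|\phi_{\bx}-\phi'_{\bx}\|_{L^2}$ in $\dd$.

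We make two such replacements. First we drop the terms $j>r$ from $g$. Since $\lambda_j\le\Tr K_l/r$ for these $j$, the mean squared error is at most
\[
\Lambda^2\sum_{j>r}\frac{\lambda_j^2}{\tau_l}\le\frac{\Lambda^2(\Tr K_l)^2}{r\tau_l}.
\]
Then, for each $u$, we project onto polynomials of degree at most $k$ in $\xi_1,\ldots,\xi_r$. The squared gradient in $\xi$ is at most $\Lambda^2K_l(\bx,\bx)$, so the mean squared error of this step is at most $\Lambda^2\Tr K_l/k$.

The resulting function is $\sum_\alpha\mathrm{He}_\alpha(\xi)\,c_\alpha(\bx,u)$, with at most $(r+1)^k$ orthonormal Hermite polynomials $\mathrm{He}_\alpha$. The vector $c(\bx)=(c_\alpha(\bx,\cdot))_\alpha$ has squared norm at most $C(1+K_l(\bx,\bx))$. The two kernels now have the feature maps $c(\bx)$ and $S^{1/2}c(\bx)$, where $S$ is the empirical Gram matrix of the $\mathrm{He}_\alpha$. Gaussian hypercontractivity gives $\E\,\mathrm{He}_\alpha^4\le9^k$, so
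\[
\E\|S^{1/2}-I\|_{\mathrm{op}}^2\le\E\|S-I\|_{\HS}^2\le9^k(r+1)^{2k}/N_l .
\]
Together with \eqref{eq:mom}, this proves \eqref{eq:trunc}.

Choose $r=\lceil(T/N)\log N\rceil=N^{o(1)}$, so that $r\tau_l\ge\log N$. Letting $N\to\infty$ and then $k\to\infty$ shows that the left side of \eqref{eq:trunc} tends to zero. By \eqref{eq:lipK} and induction, $\dd(K_L,K_L^0)\to0$. Convexity of $\cW^2$ and (A3) give $|I_{f_L}-I_{K_L^0}|=o(M)$. Thus
\begin{equation}\label{eq:nngpinfo}
|I_{f_{\btheta}}-I_{K_L^0}|=o(M),
\end{equation}
and Lemma \ref{lem:conv}(i) completes the proof. \qed

\subsection{Proofs for the special cases}

We use two elementary bounds for positive semidefinite $n\times n$ matrices:
\begin{gather}
0\le\log\det(I+P+Q)-\log\det(I+P)\le\log\det(I+Q)\le\sqrt{\mathrm{Rank}(Q)\Tr Q},\label{eq:rank}\\
|\log\det(I+P)-\log\det(I+Q)|\le\sqrt n\,\|P-Q\|_{\HS}.\label{eq:hs}
\end{gather}

\begin{proof}[Proof of Corollary \ref{cor:two}]
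Let $T=M$ and $\eta=\Delta(M)+1/N$. We may assume that $\eta\le1$ and $N\le M$. By \eqref{eq:rec}, $K_2=\bar K+\hat V$. Here $\bar K$ is the average of the products of the means over $u$, and has rank at most $N$. The kernel $\hat V$ is the average of $N$ independent covariances over $u$, each with mean $V$. By the bound in \eqref{eq:stein}, which extends to Lipschitz functions by approximation, each of these covariances is at most $\Lambda^2|U_1(\bx,\bx')|$ in absolute value. So \eqref{eq:U} gives $\E\|\hat V_X-V_X\|_{\HS}^2\le CM\eta$. By \eqref{eq:rank} and \eqref{eq:hs},
\[
|I_{K_2}-I_V|\le C\sqrt{NM}+CM\sqrt\eta .
\]
The corollary follows from \eqref{eq:info} and Lemma \ref{lem:conv}(i).
\end{proof}

\begin{proof}[Proof of \eqref{eq:gauss}]
Let $\varrho(\bx,\bx')$ be the cosine of the angle between $\bx$ and $\bx'$. Then $\dd(K_1,\varrho)^2\le\E(\|\bx\|/\sqrt d-1)^2\to0$, and \eqref{eq:lipK} gives $\dd(K_2^0,\kappa(\varrho))\to0$. The matrix $\kappa(\varrho)_X$ is the sum of $c_1\varrho_X+c_*I$, a matrix of rank at most one, and an off-diagonal remainder. The remainder has mean squared Hilbert--Schmidt norm at most $Cn^2\E\varrho^4\le Cn^2/d^2$, which stays bounded. Hence (A3) and \eqref{eq:nngpinfo}--\eqref{eq:hs} give
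\[
|I_{f_{\btheta}}-I_K|=o(M),\qquad K(\bx,\bx')=c_1K_1(\bx,\bx')+c_*\mathbf 1_{\bx=\bx'} .
\]
If $s_1,\ldots,s_M$ are the eigenvalues of $(K_1)_X$, then
\[
G_M(K)=c_*+c_1-\frac{c_1}d\,\E\sum_i\frac{c_1s_i}{c_1s_i+c_*+\se^2}.
\]
Lemma \ref{lem:conv}(i) and the Marchenko--Pastur theorem give \eqref{eq:gauss}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:zipf}}

Let $\tau=N/M$. Comparing the sum with an integral,
\[
\Delta(M)\le\int_0^\infty\tau\log\big(1+(t\ell_d\tau)^{-2}\big)dt=\pi/\ell_d\to0 .
\]
By Corollary \ref{cor:two}, $\cE(M)-G_M(V)\to0$, with $V$ as in \eqref{eq:V}.

Let $J_1,J_2,\ldots$ be independent with $\PP(J_i=j)=\lambda_j$. Let $S_k$ be the set of indices that occur an odd number of times among $J_1,\ldots,J_k$, and put
\[
\omega_k=1-\prod_{i\le k}\frac{\lambda_{J_i}}{\lambda_{J_i}+\tau}.
\]
Expanding the powers in \eqref{eq:V} shows that $V$ is diagonal in the Walsh basis $\chi_S(\bx)=\prod_{j\in S}\mathrm{sign}(x_j)$, with eigenvalues
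\[
v_S=\sum_kc_k\,\E[\omega_k\mathbf 1_{S_k=S}].
\]
We have
\begin{equation}\label{eq:gpb}
\sum_S\frac{v_S}{1+Mv_S/\se^2}\le G_M(V)\le\sum_S\min\Big(v_S,\frac CM\Big).
\end{equation}
For the lower bound, estimate each Walsh coefficient with all the others revealed, and use $\chi_S^2=1$. For the upper bound, estimate it either by $0$ or by the unbiased statistic $M^{-1}\sum_iy^{(i)}\chi_S(\bx^{(i)})$.

Each side of \eqref{eq:gpb} has the form $\sum_kc_k\E[\omega_k\varphi(Mv_{S_k})]$, where $0\le\varphi\le1$, $\varphi(0+)=1$ and $\varphi(\infty)=0$. Since $\sum_kc_k<\infty$, it suffices to find the limit for each fixed $k$ with $c_k>0$.

Put $t_i=\log J_i/\log d$, so that $\lambda_{J_i}=d^{-t_i}/\ell_d$. The $t_i$ converge in law to independent uniform variables, and $J_1,\ldots,J_k$ are distinct with probability tending to one. Since $\tau=d^{a-b+o(1)}$,
\[
\omega_k-\mathbf 1\{\max_it_i>b-a\}\to0\quad\text{in probability.}
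\]
Fix $\eta>0$. If $\omega_k\ge1/2$ and $\sum_it_i<b-\eta$, then $Mv_{S_k}\ge Mc_k\omega_k\prod_i\lambda_{J_i}\to\infty$. In the other direction, at most $Cd^{b+\eta}$ sets $S$ have $v_S>d^{-b-\eta}$. For each of them, the event that $S_k=S$, the $J_i$ are distinct and $\sum_it_i>b+2\eta$ has probability at most $k!\,d^{-b-2\eta}$. So $Mv_{S_k}\to0$ in probability on the event $\sum_it_i>b+2\eta$.

Letting $\eta\to0$ gives the first limit. The second is obtained by the same argument with $\omega_k=1$, since $K_2^0=\kappa(K_1)$. \qed

\appendix
\section{Background: Gaussian analysis and information inequalities}\label{sec:app}

\paragraph{(A1) Covariance identity} (see \cite{Cha}). Let $u,u'$ be independent $\mathcal N(0,U)$ vectors, and let $a,b$ be smooth functions with bounded gradients. Then
\[
\Cov(a(u),b(u))=\int_0^1\E\big\langle\nabla a(ru+\sqrt{1-r^2}\,u'),U\nabla b(u)\big\rangle\,dr .
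\]

\paragraph{(A2) Continuity equation} \cite[Theorem 8.3.1]{AGS}. Let $(Y^t)_{0\le t\le1}$ be square integrable random vectors in $\R^n$ whose laws are weakly continuous in $t$. Suppose that $\frac d{dt}\E\psi(Y^t)=\E\langle\bv^t,\nabla\psi(Y^t)\rangle$ for all $\psi\in C_c^\infty$ and $0<t<1$, where $\bv^t$ is jointly measurable and $\E\|\bv^t\|^2\le b^2$. Then $\cW(\Law(Y^0),\Law(Y^1))\le b$. The cited theorem is applied to the vector field $\E[\bv^t|Y^t=\cdot\,]$.

\paragraph{(A3) Continuity of entropy} (a variant of \cite{PW}). Let each of $Y,Y'$ be the sum of a square integrable vector in $\R^n$ and an independent standard Gaussian vector. If $w=\cW(\Law(Y),\Law(Y'))$, then
\[
|h(Y)-h(Y')|\le\sqrt n\,w+w^2/2 .
\]
Indeed, let $e^{-\Psi}$ be the density of $Y$, and let $\bz$ be its Gaussian part. Then $\nabla\Psi(Y)=\E[\bz|Y]$ and $\nabla^2\Psi(Y)=I-\Cov(\bz|Y)\preceq I$. Under an optimal coupling,
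\[
h(Y')\le\E\Psi(Y')\le h(Y)+\E\langle\nabla\Psi(Y),Y'-Y\rangle+w^2/2 .
\]
The claim follows from the Cauchy--Schwarz inequality and symmetry.

\paragraph{(A4) Weak observations.} For a real random variable $v$, an independent $z\sim\mathcal N(0,1)$ and $y_t=\sqrt t\,v+z$,
\[
\frac t2\Var v-\frac{t^2}4\E v^4\le I(v;y_t)\le\frac t2\Var v .
\]
This follows by integrating the identities $\frac d{dt}I(v;y_t)=\frac12\E\Var(v|y_t)$ of \cite{GSV} and $\frac d{dt}\E\Var(v|y_t)=-\E[\Var(v|y_t)^2]$ of \cite{GWSV}, and using $\E[\Var(v|y_t)^2]\le\E v^4$.

\paragraph{(A5) Functions of singular values.} Let $\varphi:[0,\infty)\to\R$ be $c$-Lipschitz with $\varphi(0)=0$. For a Hilbert--Schmidt operator $\Phi$, let $\varphi(\Phi)$ be obtained by applying $\varphi$ to its singular values. Then
\[
\|\varphi(\Phi)-\varphi(\Phi')\|_{\HS}\le c\,\|\Phi-\Phi'\|_{\HS}.
\]
To prove this classical bound, extend $\varphi$ to an odd function and pass to the self-adjoint operators $S=\left(\begin{smallmatrix}0&\Phi\\\Phi^*&0\end{smallmatrix}\right)$ and $S'$. If they have orthonormal eigenbases $(e_j)$, $(e_k')$ with eigenvalues $(a_j)$, $(a_k')$, then
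\[
\|\varphi(S)-\varphi(S')\|_{\HS}^2=\sum_{j,k}\big(\varphi(a_j)-\varphi(a_k')\big)^2\langle e_j,e'_k\rangle^2\le c^2\|S-S'\|_{\HS}^2 .
\]

\end{document}
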